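\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\MM}[1]{\langle #1,#1,#1\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sym}{sym}

\title{The Leading Constant of Matrix Multiplication at Every Input Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$t$ identity for multiplying $n\times n$ matrices gives a recursive algorithm with exponent $\log_n t$, whose leading constant grows with $n$. Alman and Yu reduced this constant to $2^{O((\log n)^{2/3+\varepsilon})}$. Their proof treats input sizes $M=n^k$ with $k$ growing in $n$.

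We show that, over every field and whenever $t\ge n^{9/4}$, one can multiply $M\times M$ matrices in $2^{(\log n)^{3/5+o(1)}}M^{\log_n t}$ operations for \emph{every} $M$. If $M=n^k$ and $k$ exceeds an absolute constant, the leading constant is itself an absolute constant. The hypothesis on $t$ is automatic over any field with $\omega=9/4$.

For powers, we also remove that hypothesis. If any tensor with dimensions at most $d$ has rank at most $t$, where $t\ge d^{1+\delta}$ and $0<\delta\le1$, then its $k$-th Kronecker power can be evaluated in $(2/\delta)^{O(1)}t^k$ operations once $k\ge(2/\delta)^{O(1)}$. Both bounds are polylogarithmic in $d$ even when $t=2d$. All results are for nonuniform arithmetic circuits.
\end{abstract}

\section{Introduction}

Strassen's algorithm~\cite{Str69} starts from one identity, which multiplies $2\times2$ matrices with seven products, and applies it recursively to blocks. The same can be done with any identity showing that the tensor $\MM n$ has rank at most $t$. For $M=n^k$, the recursion multiplies $M\times M$ matrices with $t^k=M^{\log_n t}$ products. It also has to form the linear combinations prescribed by the identity, and these can make the total count larger by a factor of order $n^2$. Good exponents come from large $n$, so this factor matters.

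For particular small identities, the additions have been optimized extensively~\cite{KS20,BS19,DPSST26}. For an arbitrary identity, Alman and Yu~\cite{AY24} made the first improvement by a power of $n$. They viewed the linear combinations as rectangular matrix products and obtained the leading constant
\[
2^{O((\log n)^{2/3+\varepsilon})}.
\]
Their Theorem~2.1 states this for all $M>n$. The version they prove, Theorem~6.3, is for $M=n^k$ with $k\ge\Omega((\log n)^\varepsilon)$. Other sizes need a separate argument, since padding $M$ to a power of $n$ may lose a factor close to $t$.

The setting changed in 2026. OpenAI proved $\omega\le9/4$~\cite{Ope26a}; see~\cite{AvdBZ26,Li26} for expositions and other fields, and~\cite{Uzn26} for rectangular products. A matching lower bound was then announced~\cite{Ope26b}, as reported in~\cite{Lee26}. Bounds on exponents ignore factors $M^{o(1)}$, however, and the leading constant is exactly such a factor. Some finer bounds are known for thin products. Lee~\cite{Lee26} removed the logarithms from Coppersmith's rank bound~\cite{Cop82}, but this counts only multiplications. We know of no published improvement to the general leading constant of Alman and Yu.

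In this paper we lower their bound, and we prove it at every input size.

\section{Our Results}

Let $T(M)$ be the number of arithmetic operations needed to multiply $M\times M$ matrices. Logarithms are to base two. Put
\[
\Lambda(x)=(\log x)^{3/5}(\log\log x)^{7/5}\quad(x\ge4),\qquad \Lambda(x)=\Lambda(4)\quad(x<4).
\]
Unless we say otherwise, implicit constants are absolute. In particular, they do not depend on the field or on the identity.

\subsection{Improvement for All Input Sizes}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge2$, let $\MM n$ have rank at most $t$ over a field $\F$, and assume $t\ge n^{9/4}$. Put $\tau=\log_n t$.
\begin{enumerate}
\item[(a)] For every $M\ge1$, we have $T(M)\le 2^{C\Lambda(n)}M^\tau$.
\item[(b)] If $M=n^k$ for an integer $k\ge C$, then $T(M)\le C M^\tau$.
\item[(c)] If $t\ge(1+\gamma)n^{9/4}$ with $0<\gamma\le1$, then every $M$ with $\log M\ge C(\gamma^{-1}\log n)^3$ satisfies $T(M)\le 2^{-(\gamma/2)\log_nM}M^\tau$.
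\end{enumerate}
\end{theorem}

Part~(a) replaces the exponent $2/3$ of Alman and Yu by $3/5$, with no restriction on $M$. For large $n$, part~(b) gives an absolute constant throughout the range of their Theorem~6.3. Every identity has $t\ge n^\omega$, so the hypothesis $t\ge n^{9/4}$ is automatic wherever the lower bound of~\cite{Ope26b} applies. Our proofs do not use that lower bound.

We do not obtain an absolute constant for all $M$. The constant $C$ is also very large, and we make no claim of practicality.

\subsection{Improvement for Arbitrary Identities}

For Kronecker powers, the tensor need not be matrix multiplication, and its rank may be very close to its dimensions.

\begin{theorem}\label{thm:tensor}
There is an absolute constant $C$ with the following property. Let $d\ge2$ and $0<\delta\le1$. Let $\mathcal T$ be a tensor over any field, with all three dimensions at most $d$ and rank at most $t$, where $t\ge d^{1+\delta}$. For every integer $k\ge(2/\delta)^C$, the bilinear map $\mathcal T^{\otimes k}$ can be evaluated in $(2/\delta)^Ct^k$ operations.
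\end{theorem}

Whenever $t\ge(1+\Omega(1))d$, we may take $\delta=\Omega(1/\log d)$. The leading constant and the threshold on $k$ are then polylogarithmic in $d$. This applies to every identity for $\MM n$, by the classical bound $t\ge2n^2-1$~\cite{BCS97}. It also applies to rectangular identities whose rank is only a constant multiple of their largest matrix, such as those of~\cite{Lee26}, after increasing $t$ to $2d$ if necessary.

\subsection{Further Improvement from Sharper Rank Bounds}

The usual passage from rank to operation count loses a factor $M^\varepsilon$. Given identities of all sizes, we avoid this loss.

\begin{corollary}\label{cor:family}
Fix $\tau>2$. Suppose that $\MM n$ has rank at most $n^\tau g(n)$ for all $n$, where $g\ge1$ is nondecreasing. Then $T(M)\le O(M^\tau g(M)^K)$, where $K$ and the implicit constant depend only on $\tau$.
\end{corollary}

Thus rank $O(n^{9/4})$ would give $O(M^{9/4})$ operations, and a polylogarithmic overhead in the rank would remain polylogarithmic. Alman and Yu study the analogous question under the hypothesis $\omega=2$.

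\section{Technique Overview}

Write $M\approx n^ks$ with $1\le s\le n$. We handle the factor $n^k$ with the given identity, and the factor $s$ with a separate construction.

\subsection{Encoding with Constant Cost per Output}

As observed in~\cite{AY24}, the recursion applies fixed $t\times d$ matrices $X$ to many vectors. We factor $X\otimes I_L=UD$, where $U$ has a circuit of size linear in its number of rows and $D$ is polynomially smaller. A circuit with a small polynomial overhead then suffices for $D$. So it is enough to place the \emph{column space} of $X\otimes I_L$ inside that of a cheap, narrow matrix.

We express each output as a few products of its own, plus a term from a small subspace. This follows the idea behind the matrix product data structures of Alman and Vassilevska Williams~\cite{AV26}, which were extended in~\cite{ANV26}. Our subspace is spanned by arrays that can be compressed along any one of many axes. An error-correcting code lets different arrays in a batch use different axes, which makes the cost per entry constant.

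\subsection{Sizes Between Powers of $n$}

For the factor $s$, we need a rate of convergence in $\omega\le9/4$. We use the two degenerations of polynomial multiplication behind~\cite{Ope26a}, and its idea of separating tensors that share a leg. We apply them to about $r^3$ polynomial products in parallel, for about $r^3$ rounds. Each round shortens the polynomials by a fraction $\Theta(1/r)$ and loses only a factor $r^{O(1)}$. Separation is done with auxiliary polynomial products that last through all rounds. The outcome is a matrix product of size $2^{\Theta(r^5)}$ with overhead $2^{O(r^3\log r)}$, which explains the exponent $3/5$.

\section{Preliminaries}

\subsection{Linear and Bilinear Algorithms}

We count additions, subtractions and multiplications, including multiplications by constants. Copying is free. Circuits may be nonuniform, and their constants may be computed from the identity in advance.

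For a matrix $U$, let $T(U)$ be the least size of a linear circuit applying it, and let $\im U$ be its column space. Passing to a submatrix does not increase $T$. For a $q\times q$ matrix $G$, working one axis at a time gives $T(G^{\otimes N})\le Nq^{N-1}T(G)$. The transposition principle~\cite{KKB88} gives $T(U^\top)=O(T(U)+h)$ if $U$ has $h$ rows. We reorder Kronecker factors freely.

We identify tensors with bilinear maps, write $R$ for rank, and write $B\odot\mathcal T$ for the direct sum of $B$ copies of $\mathcal T$. If $\mathcal T$ has dimensions at most $d$ and rank at most $t$, there are $X,Y,Z\in\F^{t\times d}$ such that
\[
\mathcal T(x,y)=Z^\top(Xx\star Yy),
\]
where $\star$ is the entrywise product. The matrices $X^{\otimes k},Y^{\otimes k},Z^{\otimes k}$ do the same for $\mathcal T^{\otimes k}$.

\subsection{Degenerations}\label{sec:degen}

A \emph{$(p,g)$-degeneration} from $\mathcal S$ to $\mathcal S'$ consists of three matrices over $\F[\zeta,\zeta^{-1}]$, one acting on each leg. They must take $\mathcal S$ to $\mathcal S'+O(\zeta^g)$, and their three lowest exponents must sum to at least $-p$. Here $p\ge0$ and $g\ge1$. Under Kronecker products, $p$ adds and a common value of $g$ is kept. Composing with a restriction changes neither.

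To follow a $(p,g)$-degeneration by a $(p',1)$-degeneration, substitute $\zeta^{\lceil(p'+1)/g\rceil}$ for $\zeta$ in the first. The result is a $(p'',1)$-degeneration with $p''+1\le(1+p/g)(p'+1)+p$. Hence a chain of $h$ degenerations, each with $p\le p_{\max}$ and $p/g\le\varrho$, gives a $(P,1)$-degeneration with
\begin{equation}\label{eq:chain}
P+1\le(1+\varrho)^h(1+hp_{\max}).
\end{equation}
Taking the coefficient of $\zeta^0$ then gives $R(\mathcal S')\le(P+1)^2R(\mathcal S)$, as in~\cite{Bin80}.

\section{Arithmetic Complexity Upper Bounds for Linear Maps}

\subsection{Applying a Square Matrix to Many Vectors}

Name the coordinates of $\F^{10}$ as $p_{ij},v_j,y_i$ for $i,j\in[2]$, leaving two unused. Let $G_0$ first perform $p_{ij}\gets p_{ij}-v_j$ and then $y_i\gets y_i+p_{i1}+p_{i2}$. Both $G_0$ and $G_0^{-1}$ cost at most eight operations. So $G=G_0^{\otimes N}$ and $G^{-1}$ cost at most $N10^N$ each.

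\begin{definition}
A \emph{model} of size $d$ and length $N$ has two parts. The first is a pair of disjoint sets $\mathcal I,\mathcal O\subseteq[10]^N$, each identified with $[d]\times[L]$ for some $L$. The second is a linear map $\Phi$ from $d\times d$ matrices to diagonal matrices, such that
\[
(G\Phi(X)G^{-1})[\mathcal O,\mathcal I]=X\otimes I_L\qquad\text{for all }X.
\]
Its \emph{density} is $dL/10^N$.
\end{definition}

Two models have a product: take Cartesian products of the sets, and extend $\Phi(X'\otimes X'')=\Phi'(X')\otimes\Phi''(X'')$ linearly. Sizes and densities multiply, and lengths add.

\begin{lemma}\label{lem:model}
For every integer $a\ge1$, there is a model of size $2^a$, length at most $22a^{4.5}$, and density in $[1/6,1/5]$.
\end{lemma}
\begin{proof}
For $a=1$, take $N=1$, with $\mathcal I$ the $v$-coordinates and $\mathcal O$ the $y$-coordinates. Let $\Phi(X)$ multiply $p_{ij}$ by $X_{ij}$ and all other coordinates by zero. This is a model of density $1/5$.

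For $a>1$, take the product of the models for $\lceil a/2\rceil$ and $\lfloor a/2\rfloor$. It has density $\beta\in[1/36,1/25]$. Now pass to $11$-tuples of its coordinates, and use the diagonal matrix $\sum_{s=1}^{11}\Phi_s(X)$, where $\Phi_s$ acts on position $s$. The new output set consists of the tuples with one entry in $\mathcal O$ and ten entries outside $\mathcal I\cup\mathcal O$. Define the new input set in the same way from $\mathcal I$.

After conjugation, the matrix connects only tuples that differ in at most one position. An input tuple and an output tuple differ at each of their special positions. They can therefore be connected only if these positions coincide and all other entries agree. The submatrix is thus again a direct sum of copies of $X$.

The new density is $11\beta(1-2\beta)^{10}$. On $[1/36,1/25]$ this increases from $0.172\ldots$ to $0.191\ldots$. By induction the length is at most $22^{\lceil\log a\rceil}\le22a^{4.5}$.
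\end{proof}

\begin{proposition}\label{prop:square}
For integers $b\ge m\ge1$, there are $N\le22m\lceil b/m\rceil^{4.5}$ and $L\le10^N$ such that every matrix $X$ with at most $2^b$ rows and columns satisfies
\[
T(X\otimes I_L)\le6^m(2N+1)\,2^bL.
\]
\end{proposition}
\begin{proof}
Split $b$ into $m$ positive parts of size at most $\lceil b/m\rceil$, and take the product of their models. Its density is at least $6^{-m}$. Applying $G\Phi(X)G^{-1}$ costs at most $(2N+1)10^N$.
\end{proof}

\subsection{Covering a Subspace}

\begin{definition}
A \emph{$(c,\varepsilon,W)$-cover} of a subspace $V\subseteq\F^\Omega$ is a matrix $U$ with $W|\Omega|$ rows and at most $\varepsilon W|\Omega|$ columns, such that $\im U\supseteq V\otimes\F^W$ and $T(U)\le cW|\Omega|$.
\end{definition}

The following properties are immediate.
\begin{itemize}
\item The parameter $W$ may be replaced by any multiple.
\item With a common $W$, covers of $V_1$ and $V_2$ give a $(c_1+c_2+1,\varepsilon_1+\varepsilon_2,W)$-cover of $V_1+V_2$.
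\item Multiplying $V$ by a diagonal matrix increases $c$ by at most one.
\item Common parameters are preserved by direct sums on disjoint sets of coordinates.
\item A $(c,\varepsilon,W)$-cover of $V\otimes\F^L$ is a $(c,\varepsilon,LW)$-cover of $V$.
\end{itemize}

We build covers from Spielman's codes~\cite{Spi96}, with distance amplification in the style of~\cite{ABNNR92}. We include the proof to show that the constants do not depend on the field.

\begin{lemma}\label{lem:code}
Let $W\ge m\ge1$ and $0<\gamma\le1$. There are an integer $b\ge1$ with $mb=O(W/\gamma)$ and a matrix $A=(A_1|\cdots|A_m)$ with $A_s\in\F^{W\times b}$ and $T(A)=O(W/\gamma)$, such that the columns of any $\lceil\gamma m\rceil$ blocks span $\F^W$.
\end{lemma}
\begin{proof}
Put $\kappa=2^{-20}$, and let $|\cdot|$ denote Hamming weight. For a power of two $w\ge2$, let each of $w$ columns make eight independent uniform choices among $w/2$ rows. For $s\le\kappa w$, the probability that some $s$ columns choose fewer than $6s$ distinct rows is at most
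\[
\binom ws\binom{8s}{2s}\Big(\frac{16s}{w}\Big)^{2s}\le\Big(\frac{2^{16}es}{w}\Big)^s\le(e/16)^s.
\]
These probabilities sum to less than one. Fix a good outcome, and let the entries of $H_w$ count the choices. Any $s\le\kappa w$ columns choose at least $4s$ rows exactly once. Hence $|H_wx|\ge4|x|$ whenever $|x|\le\kappa w$.

Define $\Gamma_w:\F^w\to\F^{4w}$ by $\Gamma_1x=(x,0,0,0)$ and
\[
\Gamma_wx=(x,z,H_{2w}z),\qquad z=\Gamma_{w/2}H_wx.
\]
We claim $|\Gamma_wx|>\kappa w$ for $x\ne0$. If $|x|\le\kappa w$, then $H_wx\neq0$, so $|z|>\kappa w/2$ by induction. Then either $|z|>\kappa w$ or $|H_{2w}z|\ge4|z|>\kappa w$. This proves the claim. Also $T(\Gamma_w^\top)\le24w+T(\Gamma_{w/2}^\top)\le48w$.

Take $W\le w<2W$, and let $A^0$ consist of the first $W$ rows of $\Gamma_w^\top$. Its columns still span $\F^W$ after at most $\kappa w$ of them are deleted. Form each $A_s$ from $b=\lceil20w/(\kappa\gamma m)\rceil$ independent uniform columns of $A^0$. The probability that some $\lceil\gamma m\rceil$ blocks miss more than $\kappa w$ columns is at most $2^{m+4w}e^{-\kappa\gamma mb/4}<1$. Finally, $T(A)\le mb+T(A^0)$.
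\end{proof}

For a subspace $V_0\subseteq\F^q$, define the following subspace of $(\F^q)^{\otimes m}$:
\[
V(m,g)=\sum_{Q\subseteq[m],\ |Q|=g}V_0^{\otimes Q}\otimes(\F^q)^{\otimes([m]\setminus Q)}.
\]

\begin{lemma}\label{lem:cover}
There is an absolute constant $C_0$, a power of two, with the following property. Let $0<\gamma\le1$ and $V_0=\im U_0$, where $U_0$ is a $q\times B$ matrix with $1\le B\le\gamma q/C_0$ and $T(U_0)\le\lambda q$. If $\gamma m\le g\le m$, then $V(m,g)$ has an $(O((\lambda+1)/\gamma),\,2^{-g/2},\,m)$-cover.
\end{lemma}
\begin{proof}
We first describe one step, assuming only $g\ge\gamma m/2$ and $W\ge m$. Take $A$ and $b$ from Lemma~\ref{lem:code} with parameter $\gamma/2$. The step receives $W'=mbB$ arrays with $m-1$ axes. For each $(s,j)\in[m]\times[b]$, it applies $U_0$ across $B$ of them. This gives an array with $m$ axes, whose new axis we place at position $s$. It then applies $A$ entrywise across these $mb$ arrays, producing $W$ arrays.

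We claim that inputs from $V(m-1,g-1)$ can produce all of $V(m,g)\otimes\F^W$. Extend a basis of $V_0$ to a basis of $\F^q$. The space $V(m,g)$ is spanned by the basis tensors $\xi$ whose factors lie in $V_0$ on a set $Q$ of at least $g$ positions. Any $u\in\F^W$ can be written as $\sum_{s\in Q}A_su_s$. For each $s\in Q$, applying $U_0$ at position $s$ produces any multiple of $\xi$ from arrays in $V(m-1,g-1)$. So the step can produce $\xi\otimes u$, and the claim follows by linearity.

Let $S=Wq^m$ be the output size. The step costs at most $q^mT(A)+mb\lambda q^m=O((\lambda+1)S/\gamma)$. Its input size is $mbBq^{m-1}=O(B/(\gamma q))\cdot S$, which is at most $S/2$ if $C_0$ is large enough.

Now start with $W=m$ and repeat this $\lceil g/2\rceil$ times. Both assumptions persist, since the second parameter is above $g/2$ at the start of each step and $W'\ge m$. The costs form a geometric series, and the input size falls by a factor of at least $2^{g/2}$.
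\end{proof}

\subsection{Very Tall Matrices}

The next proof uses functions on complementary sets of coordinates, as in~\cite{CKSU05}, and disjoint recovery sets, as in batch codes~\cite{IKOS04}.

\begin{lemma}\label{lem:verytall}
There is an absolute integer $C_1\ge1$ with the following property. For every integer $u\ge1$, there is $W_u\le2^{O(u)}$ such that the column space of every $2^{C_1u}\times2^u$ matrix $Y$ has an $(O(1),\,3\cdot2^{-u},\,W_u)$-cover.
\end{lemma}
\begin{proof}
Let $q=8C_0$. For $N$ divisible by $16$, let $\mathcal J_N$ be the span of the functions on $[q]^N$ that ignore at least $N/8$ coordinates. Lemma~\ref{lem:cover}, with $U_0$ the all-ones column, gives an $(O(1),2^{-N/16},N)$-cover of $\mathcal J_N$.

There are $2^{N/16}$ subsets of $[N]$ of size $N/2$ such that any two satisfy $|S\setminus S'|\ge N/8$. To find them, pair up the coordinates and choose one from each pair according to a greedy binary code of length $N/2$ and distance $N/8$. By Hoeffding's inequality, each codeword excludes at most an $e^{-N/16}$ fraction of all words.

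Put $N_2=16u$ and $N_1=16N_2\log q$. Choose such families $S'_j\subseteq[N_2]$ for $j\in[2^u]$, and $S_e\subseteq[N_1]$ for $e\in[q]^{N_2}$. With $C_1=128(\log q)^2$, the matrix $Y$ has $q^{N_1/2}$ rows. Identify $(w,e)\in[q]^{N_1}\times[q]^{N_2}$ with row $w|_{S_e}$ in copy $(e,w|_{[N_1]\setminus S_e})$. There are $L=q^{N_2+N_1/2}$ copies, and $\im Y\otimes\F^L$ consists of the functions
\[
F(w,a)=\sum_{e}\sum_j\mathbf 1[a=e]\;Y(w|_{S_e},j)\;v_{e,j}(w),
\]
where $v_{e,j}$ ignores the coordinates in $S_e$. Let $\mathcal J^{(1)}$ be the space of functions that lie in $\mathcal J_{N_1}$ for each fixed $a$. Let $\mathcal J^{(2)}$ be the space of those that lie in $\mathcal J_{N_2}$ for each fixed $w$.

We first remove the sum over $j$. Define
\[
f_{e,j}(a)=\mathbf 1[a|_{S'_j}=e|_{S'_j}]\sum_{Q\subseteq[N_2],\ |Q|\le3N_2/8}(-1)^{|Q|}\prod_{s\in Q}\mathbf 1[a_s\ne e_s].
\]
Each summand depends on at most $7N_2/8$ coordinates, so $f_{e,j}\in\mathcal J_{N_2}$. We have $f_{e,j}(e)=1$, and $f_{e,j}$ vanishes at Hamming distances $1,\dots,3N_2/8$ from $e$.

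Suppose that $f_{e,j}(a)$ and $f_{e,j'}(a)$ are both nonzero, with $j\ne j'$. Then $a$ agrees with $e$ on $|S'_j\cup S'_{j'}|\ge5N_2/8$ coordinates, so $a=e$. For fixed $e$, the functions $g_{e,j}(a)=\mathbf 1[a=e]-f_{e,j}(a)$ therefore have disjoint supports. Choose $j(e,a)$ so that $g_{e,j}(a)=0$ for all other $j$. Modulo $\mathcal J^{(2)}$, we get $F\equiv\sum_eA_eB_e$, where
\[
A_e(w,a)=Y(w|_{S_e},j(e,a)),\qquad B_e(w,a)=\sum_jg_{e,j}(a)v_{e,j}(w).
\]

We next remove the sum over $e$. For $e'\ne e$, the product $A_{e'}B_e$ ignores the coordinates of $w$ in $S_e\setminus S_{e'}$, so it lies in $\mathcal J^{(1)}$. Hence $F\equiv(\sum_eA_e)(\sum_eB_e)$ modulo $\mathcal J^{(1)}+\mathcal J^{(2)}$. The first factor depends only on $Y$, and the second lies in $\mathcal J^{(1)}$. Thus
\[
\im Y\otimes\F^L\subseteq\mathcal J^{(1)}+\mathcal J^{(2)}+\Big(\sum_eA_e\Big)\star\mathcal J^{(1)}.
\]
Since $N_2$ divides $N_1$, each summand has an $(O(1),2^{-u},N_1)$-cover. Take $W_u=LN_1$.
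\end{proof}

\section{Better Leading Constant for Powers via Tall Matrices}

In this section we prove Theorem~\ref{thm:tensor}. We write $\poly(1/\delta)$ for $(2/\delta)^{O(1)}$.

\subsection{Kronecker Powers via Tall Matrices}

The main step is the following bound, proved in Section~\ref{sec:tallproof}.

\begin{theorem}\label{thm:tall}
Let $d\ge2$, $0<\delta\le1$ and $t\ge d^{1+\delta}$. There is $L\le d^{\poly(1/\delta)}$ such that every $X\in\F^{t\times d}$ satisfies $T(X\otimes I_L)\le\poly(1/\delta)\,tL$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
We use the reduction of~\cite[Lemma~6.1]{AY24}. The matrix $X^{\otimes k}$ is a product of the matrices $X\otimes I_{L_i}$ with $L_i=t^id^{k-1-i}$, for $0\le i<k$. For $k\ge\poly(1/\delta)$, every $L_i$ is at least $L$, so rounding it up to a multiple of $L$ loses at most a factor of two. Since $d/t\le2^{-\delta}$,
\[
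T(X^{\otimes k})\le\poly(1/\delta)\sum_{i=0}^{k-1}t^{i+1}d^{k-1-i}\le\poly(1/\delta)\,t^k.
\]
The same holds for $Y^{\otimes k}$ and, by transposition, for $(Z^{\otimes k})^\top$. There are $t^k$ further multiplications.
\end{proof}

This algorithm is bilinear, so it can be run on $s\times s$ blocks. Take $d=n^2$ and $\delta=1/8$. We obtain an absolute integer $K_0$ such that, whenever $R(\MM n)\le t$ and $t\ge n^{9/4}$,
\begin{equation}\label{eq:blocks}
T(n^ks)\le t^k\big(T(s)+O(s^2)\big)\qquad\text{for all }k\ge K_0,\ s\ge1.
\end{equation}

\subsection{An Identity with One Product per Output}

\begin{lemma}\label{lem:base}
Let $d_0,r\ge2$ be powers of two, and put $t_0=r^2d_0$. There are $N\le22(\log t_0)^{4.5}$, an integer $L_0$, and a matrix $U_0$ with $q=t_0L_0\le r10^{rN}$ rows, such that:
\begin{enumerate}
\item $U_0$ has at most $7q/r$ columns, and $T(U_0)=O(rNq)$.
\item The product of $X\in\F^{t_0\times d_0}$ and $v\in\F^{d_0\times L_0}$ is a sum $P(X,v)+J(X,v)$ of bilinear maps. Each coordinate of $P$ has rank at most one, and $J$ takes values in $\im U_0$.
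\end{enumerate}
\end{lemma}
\begin{proof}
Take the model of size $t_0$ from Lemma~\ref{lem:model}, and put $h=10^N$. Then $5t_0L\le h\le6t_0L$. Pad $X$ with zero columns. Suitable submatrices $K$ of $G$ and $E$ of $G^{-1}$, of shapes $t_0L\times h$ and $h\times d_0L$, satisfy $K\Phi(X)E=X\otimes I_L$. Each costs at most $Nh$.

Work with arrays having $r$ axes, and let a subscript indicate the axis on which a matrix acts. Put $L_0=rLh^{r-1}$. Split $v$ into arrays $v_1,\dots,v_r$, where axis $s$ of $v_s$ has length $d_0L$ and its other axes have length $h$. Define
\[
B=\sum_sE_sv_s,\qquad y=\sum_s\Phi_s(X)B.
\]
Matrices acting on different axes commute. Expanding $K_sy$ therefore gives
\[
(X\otimes I_L)_sv_s=-\Big(\sum_{s'\ne s}\Phi_{s'}(X)\Big)K_sB+K_sy-\sum_{s'\ne s}E_{s'}\big(K_s\Phi_s(X)v_{s'}\big).
\]
Let $P$ be the first term on the right. Since $\Phi$ is diagonal, each coordinate of $P$ is a linear form in $X$ times a linear form in $v$. The other terms lie in the image of
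\[
U_0:\big(y,(z_{ss'})_{s\ne s'}\big)\longmapsto\Big(K_sy+\sum_{s'\ne s}E_{s'}z_{ss'}\Big)_{s\in[r]}.
\]
This matrix has $h^r+r(r-1)(t_0L)(d_0L)h^{r-2}\le6q/r+q/r$ columns. The applications of $K$ cost at most $6Nq$, those of $E$ cost at most $rNq$, and the additions cost at most $rq$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tall}}\label{sec:tallproof}

\begin{proof}
Put $\gamma=\delta/(8C_1)$, and let $r$ be the least power of two with $r\ge7C_0/\gamma$. Set
\[
a=\lceil8(2\log r+3C_1)/\delta\rceil,\qquad d_0=2^a.
\]
If $\log d<12a/\gamma$, split $X$ into blocks of $d$ rows and apply Proposition~\ref{prop:square} with $b=\lceil\log d\rceil$ and $m=1$. Since $b\le\poly(1/\delta)$, this proves the theorem. So assume $\log d\ge12a/\gamma$, and put
\[
m=\lceil(\log d)/a\rceil,\qquad u=\lceil2m+\gamma am\rceil,\qquad p=2^{C_1u}.
\]
Take $t_0,N,L_0,U_0,P,J$ from Lemma~\ref{lem:base}, and put $t_*=pt_0^m$. Then $d\le d_0^m$ and
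\[
\log t_*\le(1+\delta/4)am\le(1+\delta/4)^2\log d\le\log t.
\]
After splitting and padding $X$, at a loss of a factor of two, we may assume it has shape $t_*\times d_0^m$. The batch sizes below depend only on the parameters, so they are the same for all blocks.

\emph{Covering the column space.} The product of a $t_0^m\times d_0^m$ matrix with a $d_0^m\times L_0^m$ matrix is the bilinear map
\[
(P+J)^{\otimes m}=\sum_{Q\subseteq[m]}J^{\otimes Q}\otimes P^{\otimes([m]\setminus Q)}.
\]
The terms with $|Q|\ge\gamma m$ take values in $V(m,\lceil\gamma m\rceil)$, formed from $V_0=\im U_0$. Each coordinate of $J$ has rank at most $d_0+1$. So each coordinate $o$ of the sum of the other terms has rank at most $2^m(2d_0)^{\gamma m}\le2^u$. Write it as $\sum_{j\le2^u}\alpha_{o,j}\otimes\beta_{o,j}$, with linear forms $\alpha_{o,j}$ in the first matrix and $\beta_{o,j}$ in the second.

Split $X$ into row blocks $X_1,\dots,X_p$, and define $Y_o(i,j)=\alpha_{o,j}(X_i)$. Then
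\[
\im X\otimes\F^{L_0^m}\subseteq\big(\F^p\otimes V(m,\lceil\gamma m\rceil)\big)+\bigoplus_o\im Y_o.
\]
Apply Lemma~\ref{lem:cover} to the first summand and Lemma~\ref{lem:verytall} to the second. This gives a cover $U$ of $\im X$ with parameters
\[
c=O(rN/\gamma)\le\poly(1/\delta),\qquad\varepsilon=4\cdot2^{-\gamma m/2},\qquad L_1=mW_uL_0^m.
\]

\emph{Computing the inputs of the cover.} Put $S=t_*L_1$, so that $\log S\le\poly(1/\delta)\,m$. Since $\im U$ contains the column space of $X\otimes I_{L_1}$, there is a matrix $D$ with $X\otimes I_{L_1}=UD$. It has at most $\varepsilon S$ rows and $d_0^mL_1\le S/p\le\varepsilon S$ columns.

Apply Proposition~\ref{prop:square} to $D$ with $b=\lceil\log(\varepsilon S)\rceil$ and $m'=\lfloor\gamma m/12\rfloor$. Since $\gamma m\ge12$, we have $\gamma m/24\le m'\le b$. The resulting length is $N'\le\poly(1/\delta)\,m$, and $6^{m'}\le2^{\gamma m/4}$. For some $L_2\le10^{N'}$, we get
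\[
T(D\otimes I_{L_2})\le8(2N'+1)2^{-\gamma m/4}SL_2\le\poly(1/\delta)\,SL_2,
\]
where we used $m2^{-\gamma m/4}=O(1/\gamma)$. Applying $U$ to the results costs at most $cSL_2$. Finally, $L=L_1L_2\le2^{\poly(1/\delta)m}\le d^{\poly(1/\delta)}$.
\end{proof}

\section{Better Leading Constant for All Sizes via Polynomial Multiplication}

In this section we prove the rank bound that handles sizes between powers of $n$.

\begin{theorem}\label{thm:rate}
Over every field, $R(\MM M)\le2^{O(\Lambda(M))}M^{9/4}$.
\end{theorem}

\subsection{Two Degenerations}

Define the tensors
\[
\mathcal C(a,b)=\sum_{0\le i<a}\ \sum_{0\le j<b}x_iy_jz_{i+j},\qquad \mathcal D(r)=\sum_{0\le j<r}x\,y_jz_j.
\]
The first is polynomial multiplication. By interpolation, it has rank at most $a+b-1$ over any field with at least that many elements. Let $\mathcal C^*(a,b)$ be obtained from it by exchanging $y$ and $z$ and reversing the order of the $x_i$.

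Write $\mathcal S\boxplus\mathcal S'$ for the sum of two tensors on the same $x$-variables and on disjoint $y$- and $z$-variables. Thus $\mathcal S\otimes\mathcal D(r)$ is the $\boxplus$-sum of $r$ copies of $\mathcal S$. The next lemma is a finite form of the concavity and tripling steps of~\cite{Ope26a}.

\begin{lemma}\label{lem:descent}
Let $a,h,\Delta\ge1$ and $r\ge2$ be integers with $r\Delta\ge a+2h$. A chain of two $(1,1)$-degenerations takes $\mathcal C(a,h+\Delta)\otimes\mathcal D(r)$ to
\[
\big(\mathcal C(a,h)\otimes\mathcal D(r+1)\big)\boxplus\mathcal C^*(a,h).
\]
\end{lemma}
\begin{proof}
The tensor multiplies $x\in\F[\theta]_{<a}$ by each entry of $y\in(\F[\theta]_{<h+\Delta})^r$. The map $y\mapsto\sum_{i=0}^{r-1}\theta^{i\Delta}y_i$ is onto $\F[\theta]_{<h+r\Delta}$. By counting dimensions, its kernel is the image of the injection
\[
(w_0,\dots,w_{r-2})\longmapsto(\theta^\Delta w_i-w_{i-1})_{0\le i<r},\qquad w_i\in\F[\theta]_{<h},\quad w_{-1}=w_{r-1}=0.
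\]
The same holds on the output space, with $h+a-1$ in place of $h$. These maps commute with multiplication by $x$.

After choosing complements to the kernels, the bilinear map is block triangular. Its diagonal blocks are $\mathcal C(a,h)\otimes\mathcal D(r-1)$ and $\mathcal C(a,h+r\Delta)$. The off-diagonal block goes from the input complement to the output kernel. Scaling the input complement by $\zeta$ and the output complement by $\zeta^{-1}$ removes it.

Now restrict the second block to $\mathcal C(a,3h+a-1)$. Cut its $y$-indices into consecutive intervals of lengths $h$, $h+a-1$, $h$. Cut its $z$-indices into intervals of lengths $h+a-1$, $h$, $h+a-1$. The three diagonal blocks are $\mathcal C(a,h)$, $\mathcal C^*(a,h)$ and $\mathcal C(a,h)$. Every other term has a middle $y$-variable and an outer $z$-variable. Scaling the middle $y$-variables by $\zeta$ and the middle $z$-variables by $\zeta^{-1}$ removes these terms.
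\end{proof}

We next turn a $\boxplus$-sum into a direct sum. As in~\cite{Ope26a}, the $x$-leg guesses the summand, and wrong guesses receive positive weight. Our auxiliary tensor is only partly consumed, and the ratio $p/g$ stays small. Put
\[
w_i=2^i(i+1),\qquad \ell_i=2^i(i+1)^2,\qquad\mathcal G_i=\mathcal C(w_i,\ell_i).
\]

\begin{lemma}\label{lem:separate}
Let $i\ge1$, and let $\mathcal S$ be the $\boxplus$-sum of tensors $\mathcal S_\sigma$ for $\sigma\in\{0,1\}^\nu$. There is a $(\nu(w_i+\ell_i),2^{i-1})$-degeneration from $\mathcal S\otimes\mathcal G_i^{\otimes\nu}$ to
\[
\Big(\bigoplus_\sigma\mathcal S_\sigma\Big)\otimes\mathcal G_{i-1}^{\otimes\nu}\otimes\mathcal D(2^\nu).
\]
\end{lemma}
\begin{proof}
We have $w_i=2w_{i-1}+2^i$. In each factor $\mathcal G_i$, keep the first $w_{i-1}$ variables $x_\xi$, called block $0$, and the last $w_{i-1}$, called block $1$. Put $\mu=w_{i-1}+2^{i-1}$, and scale $x_\xi$ by $\zeta^{\max(\xi-\mu,0)}$.

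The $y$- and $z$-variables determine $\sigma$, so their scaling may depend on it. In factor $s$, do nothing if $\sigma_s=0$. If $\sigma_s=1$, scale $y_j$ by $\zeta^j$ and $z_k$ by $\zeta^{\mu-k}$. A term then receives from factor $s$ the exponent $\max(\xi-\mu,0)$ if $\sigma_s=0$, and $\max(\mu-\xi,0)$ if $\sigma_s=1$. This is zero when $\xi$ is in block $\sigma_s$, and at least $2^{i-1}$ otherwise.

In the limit, different summands use disjoint $x$-variables, and summand $\sigma$ is $\mathcal S_\sigma\otimes\mathcal C(w_{i-1},\ell_i)^{\otimes\nu}$. Since $\ell_i\ge2\ell_{i-1}+w_{i-1}$, we may keep two $y$-intervals of length $\ell_{i-1}$ with a gap of $w_{i-1}$ between them. They meet disjoint sets of $z$-variables, so this restricts $\mathcal C(w_{i-1},\ell_i)$ to $\mathcal G_{i-1}\otimes\mathcal D(2)$.
\end{proof}

\subsection{Multiplying Many Pairs of Matrices}

\begin{proposition}\label{prop:batch}
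For every sufficiently large $m$, there is $B\le m^{O(\log\log m)}$ such that
\[
R(B\odot\MM m)\le B\,m^{9/4}\,2^{O((\log m)^{3/5}\log\log m)}.
\]
\end{proposition}
\begin{proof}
Set
\[
r=\lceil(\log m)^{1/5}\rceil,\quad f=r^2,\quad N=(r+2)f,\quad \nu=\Big\lfloor\log\binom Nf\Big\rfloor,\quad Q=\Big\lfloor\frac{2^\nu(r+1)^{N-f}}{r^N}\Big\rfloor.
\]
The number $\binom Nf(r+1)^{N-f}$ is the largest of the $N+1$ terms in the binomial expansion of $(1+(r+1))^N$. Hence
\begin{equation}\label{eq:Q}
\log Q=N\log(1+2/r)-O(\log r)=\Theta(r^2).
\end{equation}
Let $J$ be the least integer with $Q^{2J}\ge m$. Then $J=O(r^3)$ and $Q^{2J}\le mQ^2$.

\emph{The polynomial lengths.} Put $c_0=c_1=1$ and $c_{i+1}=c_{i-1}+\lceil(c_i+2c_{i-1})/r\rceil$. Let $\lambda>1$ solve $\lambda^2=1+(\lambda+2)/r$. The numbers $e_i=c_i+r/3$ satisfy $e_{i+1}\le e_{i-1}+(e_i+2e_{i-1})/r$. By induction, $c_i\le e_i\le r\lambda^i$.

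The equation for $\lambda$ gives
\[
1+\frac2r=\lambda\cdot\frac{2\lambda+1}{\lambda+2}.
\]
The natural logarithm of the last fraction is a smooth odd function of $\ln\lambda=O(1/r)$, with derivative $1/3$ at zero. So $\log(1+2/r)=\frac43\log\lambda+O(r^{-3})$. Together with~\eqref{eq:Q} and $N=O(r^3)$, this gives
\begin{equation}\label{eq:lambda}
\lambda^N\le r^{O(1)}Q^{3/4}.
\end{equation}

\emph{One round.} Let $\sym(\mathcal T)$ be the Kronecker product of the six leg permutations of $\mathcal T$. Up to isomorphism, it is multiplicative and is unchanged by permuting the legs of $\mathcal T$. Also $\sym(\mathcal D(Q))\cong\MM{Q^2}$. Define
\[
\mathcal T_i=\mathcal C(c_i,c_{i+1})^{\otimes N}\otimes\mathcal D(r^N)\otimes\mathcal G_i^{\otimes\nu}.
\]
For $1\le i\le J$, apply Lemma~\ref{lem:descent} with $a=c_i$ and $h=c_{i-1}$ in each of the $N$ factors. Expand the resulting power of a $\boxplus$-sum, and keep $2^\nu$ of the summands with exactly $f$ starred factors. Separate them by Lemma~\ref{lem:separate}. We obtain a direct sum of $2^\nu$ tensors, each isomorphic to
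\[
\mathcal C(c_i,c_{i-1})^{\otimes(N-f)}\otimes\mathcal C^*(c_i,c_{i-1})^{\otimes f}\otimes\mathcal D\big(2^\nu(r+1)^{N-f}\big)\otimes\mathcal G_{i-1}^{\otimes\nu}.
\]
The $\mathcal D$-factor restricts to $\mathcal D(r^N)\otimes\mathcal D(Q)$. Each of the first $N$ factors is a leg permutation of $\mathcal C(c_{i-1},c_i)$. Symmetrizing, we get a chain of three degenerations
\[
\sym(\mathcal T_i)\ \longrightarrow\ 2^{6\nu}\odot\big(\MM{Q^2}\otimes\sym(\mathcal T_{i-1})\big).
\]
Each has $p/g=O(N+\nu J^2)\le r^{O(1)}$ and $p\le2^Jr^{O(1)}$.

\emph{All rounds.} Put $B=2^{6\nu J}$. Since $\nu=O(r^2\log r)$, we have $B\le m^{O(\log\log m)}$. By~\eqref{eq:chain}, the $J$ rounds give a $(P,1)$-degeneration from $\sym(\mathcal T_J)$ to $B\odot\MM m$, with $P\le2^{O(r^3\log r)}$.

Suppose first that $\F$ is large enough to interpolate each polynomial product in $\mathcal T_J$. Then, by~\eqref{eq:lambda},
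\begin{align*}
R(\sym(\mathcal T_J))&\le\Big((2r\lambda^{J+1})^N\cdot r^N\cdot\big(2^{J+1}(J+1)^2\big)^\nu\Big)^6\\
&\le B\,Q^{9J/2}\,2^{O(r^3\log r)}\ \le\ B\,m^{9/4}\,2^{O(r^3\log r)}.
\end{align*}
Multiplying by $(P+1)^2$ proves the claim.

Otherwise, work over an extension of degree $e=O(r^3)$, which has enough elements. To return to $\F$, expand two factors of each rank-one term in a basis of the extension, and apply an $\F$-linear functional sending $1$ to $1$. This multiplies the rank by at most $e^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Let $\rho(M)=\log(R(\MM M)/M^{9/4})$. For large $M$, put
\[
m=\lceil M^{1/(A\log\log M)}\rceil,\qquad M_1=\lceil M/m\rceil.
\]
Choose the absolute constant $A$ so that Proposition~\ref{prop:batch} gives $B\le M$. Then $B\le M_1^2\le R(\MM{M_1})$.

An optimal identity for $\MM{M_1}$ reduces $\MM M$ to $R(\MM{M_1})$ copies of $\MM m$. Grouping these into batches of size $B$ loses at most a factor of two, and $M_1m\le2M$. Therefore
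\[
\rho(M)\le\rho(M_1)+O\big((\log M)^{3/5}(\log\log M)^{2/5}\big).
\]
After $O(\log\log M)$ such steps, $\log M$ has halved, and these steps contribute $O(\Lambda(M))$. The contributions of successive halvings decrease geometrically. Bounded $M$ is handled by the trivial algorithm.
\end{proof}

\section{Applications}

\subsection{The Leading Constant for Square Matrices}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(b) is~\eqref{eq:blocks} with $s=1$.

We next convert Theorem~\ref{thm:rate} to an operation count. For $M\ge2$, put $n_0=\lceil M^{1/K_0}\rceil$. That theorem gives a rank bound $t_0$ for $\MM{n_0}$ with $n_0^{9/4}\le t_0\le2^{O(\Lambda(n_0))}n_0^{9/4}$. Since $M\le n_0^{K_0}\le2^{K_0}M$, equation~\eqref{eq:blocks} yields
\begin{equation}\label{eq:ops}
T(M)\le O(t_0^{K_0})\le2^{O(\Lambda(M))}M^{9/4}.
\end{equation}

For part~(a), the case $M<n^{K_0}$ follows from~\eqref{eq:ops}, because $\tau\ge9/4$ and $\Lambda(n^{K_0})=O(\Lambda(n))$. Otherwise put $k=\lfloor\log_nM\rfloor$ and $s=\lceil M/n^k\rceil$. Then $s\le n$ and $s\le2M/n^k$. By~\eqref{eq:blocks} and~\eqref{eq:ops},
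\[
T(M)\le2^{O(\Lambda(s))}t^ks^{9/4}\le2^{O(\Lambda(n))}t^k(M/n^k)^\tau=2^{O(\Lambda(n))}M^\tau.
\]

For part~(c), the inequality $\log(1+\gamma)\ge\gamma$ gives $M^{9/4}\le2^{-\gamma\log_nM}M^\tau$. Also $\Lambda(M)=O((\log M)^{2/3})$. If $\log M\ge C(\gamma^{-1}\log n)^3$ with $C$ large enough, the overhead in~\eqref{eq:ops} is therefore at most $2^{(\gamma/2)\log_nM}$.
\end{proof}

\subsection{From a Family of Rank Bounds to Operation Counts}

\begin{proof}[Proof of Corollary~\ref{cor:family}]
Put $\delta=\min(1,\tau/2-1)$, and let $K$ be an integer meeting the threshold of Theorem~\ref{thm:tensor}. For $M\ge2$, apply that theorem with $n=\lceil M^{1/K}\rceil$, $d=n^2$, $t=\lceil n^\tau g(n)\rceil$ and $k=K$. Since $n\le M\le n^K\le2^KM$, we get $T(M)=O(t^K)=O(M^\tau g(M)^K)$.
\end{proof}

\end{document}
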